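# A short proof of the deterministic conditions for subspace clustering under missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main theorem of Wang, Aeron and Aggarwal, which guarantees that sparse subspace clustering succeeds when each point is observed on its own set of co-ordinates. Its hypotheses make every point from another subspace shorter than a certain in-radius, so a representation that uses such points can be exchanged for a cheaper one that does not. The proof needs only the triangle inequality and the definition of the in-radius. We also give self-contained proofs of their two theorems for special sampling patterns.

## I. Introduction

We study sparse subspace clustering (SSC) [1] for points that lie in a union of subspaces and have missing entries. Wang, Aeron and Aggarwal [2] gave deterministic conditions for its success in three cases: a common sampling pattern (Case I), as many samples as the subspace dimension (Case II), and general patterns (Case III). The last is their main theorem. Its proof sets up a primal and a dual program, uses strong duality to meet the hypotheses of a certificate lemma from [3], and then splits and bounds the dual vector. The extended version [4] follows the same route and obtains the bound from the circumradius of a polar body. Cases I and II are referred in [2] to the duality argument of [5]. Later work treats Lasso variants under missing data [6], [7], and necessary and sufficient conditions for complete data [8], [9].

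Our proof of the main theorem, in Section III-C, uses no dual program, certificate, polar body or separation argument. It rests on an exchange step that is due to Elhamifar and Vidal [1] for complete data, and that has a forerunner in Tropp's analysis of basis pursuit [10]. The closest earlier proof we know is that of the principal recovery condition by You and Vidal [11], again for complete data. They combine the criterion of [1] with strong duality and a bound on the polar body. We observe that the two hypotheses of [2] add up to one bound on lengths, that the exchange survives zero filling, and that its cost can be read directly from the definition of the in-radius.

The hypotheses in Cases I and II themselves mention a dual maximizer. For these cases we keep one classical duality fact, which is proved in the Appendix.

## II. Problem set-up

The data are $N$ points of $\mathbb R^n$ drawn from $L\ge2$ subspaces of dimension $d$, each of which contributes at least one point. A point $j$ from subspace $k$ equals $U^{(k)}a_j$, where $U^{(k)}\in\mathbb R^{n\times d}$ has orthonormal columns and $\|a_j\|_2=1$. It is observed on the co-ordinates $\Omega_j$.

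Fix a point $i$ from subspace $\ell$, and call the points from the other subspaces *foreign*. For a point $j$ from any subspace $k$, form $V_{ij}\in\mathbb R^{|\Omega_i|\times d}$ by taking the rows of $U^{(k)}$ in $\Omega_i$ and setting those outside $\Omega_j$ to zero. Put
$$z_j=V_{ij}a_j,\qquad y=z_i .$$
Let $B$ have as columns the $z_j$, $j\ne i$, from subspace $\ell$, and let $Z$ have as columns the foreign $z_j$. In [2], $V_{ij}$ is written $\mathbf V^{(k)}_{\Omega_{i,j}}$ and $B$ is written $\mathbf X^{(\ell)}_{-i,\Omega_i^{(\ell)}}$.

For a matrix $M$, let $\mathcal P(M)=\{Mg:\|g\|_1\le1\}$ be the symmetric convex hull of its columns. The in-radius $r(M)$ is the radius of the largest ball about the origin in $\operatorname{range}(M)$ that lies in $\mathcal P(M)$, with $r(0)=0$. After scaling, the definition says that
$$\text{each } u\in\operatorname{range}(M) \text{ equals } Mg \text{ for some } g \text{ with } r(M)\|g\|_1\le\|u\|_2. \tag{1}$$

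One could instead measure the in-radius in the whole ambient space, and our statements cover that reading too. The ambient in-radius is zero unless $M$ has full row rank, so the strict inequalities below would force full row rank. The two radii then agree, and the requirements below that a vector lie in $\operatorname{range}(M)$ hold automatically.

### A. The Algorithm: SSC-LP

For each point $i$, the algorithm SSC-LP of [2] solves
$$\min\ \|b\|_1+\|e\|_1\quad\text{subject to}\quad y=Bb+Ze. \tag{2}$$
The division of the coefficients into $b$ and $e$ serves only the analysis. The solutions form the columns of a matrix $C$, and spectral clustering is run on $|C|+|C|^\top$.

We say that SSC-LP *succeeds at $i$* if (2) is feasible and every minimizer has $e=0$. Success at all points means that the affinity graph has no edge between different subspaces. This is the property established in [2] under the name of correct clustering. Connectivity within a subspace is not addressed there or here.

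## III. Analysis of the algorithm

The theorems are numbered as in [2]. Each proof takes a feasible pair $(b,e)$ with $e\neq0$ and exhibits a cheaper pair $(b',0)$. Case III can be read independently of the other two.

### A. Case I

Suppose all the sets $\Omega_j$ are equal. Let $V=V_{ii}$, and let $A$ have as columns the $a_j$, $j\ne i$, from subspace $\ell$. Then $y=Va_i$ and $B=VA$.

**Theorem III.1.** *Let $V$ have full column rank. Let $\lambda\in\operatorname{range}(A)$ be a nonzero maximizer of $\langle a_i,\lambda\rangle$ subject to $\|A^\top\lambda\|_\infty\le1$. If*
$$\left|\frac{\lambda^\top}{\|\lambda\|_2}V^\dagger V_{ij}a_j\right|<r(A) \tag{3}$$
*for every foreign $j$, then SSC-LP succeeds at $i$.*

*Proof.* The constraint on $\lambda$ gives $\langle\lambda,v\rangle\le1$ for $v\in\mathcal P(A)$. Taking $v=r(A)\lambda/\|\lambda\|_2$ shows that $r(A)\|\lambda\|_2\le1$. So (3) gives $|\lambda^\top V^\dagger z_j|<1$ for foreign $j$.

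Let $t=\langle a_i,\lambda\rangle$. By Lemma VI.1 (see Appendix), $a_i=Ab'$ with $\|b'\|_1\le t$, so $(b',0)$ is feasible. Now let $(b,e)$ be feasible with $e\ne0$. Applying $\lambda^\top V^\dagger$ to the constraint in (2) and using $V^\dagger V=I$, we get
$$\|b'\|_1\le t=\lambda^\top Ab+\sum_j e_j\,\lambda^\top V^\dagger z_j<\|b\|_1+\|e\|_1 .$$
Hence $(b,e)$ is not a minimizer. ∎

**Remarks on Theorem III.1:**

1. The last display is the usual weak duality estimate, used directly as in [12]. It makes the certificate lemma and its sign conditions unnecessary.
2. The rank condition is tacit in [2], where only $|\Omega|\ge d$ is written. In [5], to which the proof there refers, the left pseudo-inverse is defined for matrices of full column rank. Example 1 shows that the condition cannot be dropped.

### B. Case II

Now let the patterns differ, with $|\Omega_i|=d$. Let $V_{ii}=Q\Sigma R^\top$ be a singular value decomposition, so that $Q$ is a $d\times d$ orthogonal matrix. Put $\hat a=Q^\top y$ and $\tilde A=Q^\top B$.

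**Theorem III.2.** *Let $\lambda\in\operatorname{range}(\tilde A)$ be a nonzero maximizer of $\langle\hat a,\lambda\rangle$ subject to $\|\tilde A^\top\lambda\|_\infty\le1$. If*
$$\left|\frac{\lambda^\top}{\|\lambda\|_2}Q^\top V_{ij}a_j\right|<r(\tilde A) \tag{4}$$
*for every foreign $j$, then SSC-LP succeeds at $i$.*

*Proof.* The preceding proof used the sampling patterns only through $y=Va_i$, $B=VA$ and $V^\dagger V=I$. Here $y=Q\hat a$, $B=Q\tilde A$ and $Q^\top Q=I$. So it applies with $(Q,\hat a,\tilde A)$ in place of $(V,a_i,A)$. ∎

**Remark on Theorem III.2:** The proof works for a square orthogonal matrix $Q$ of any order, and padding all vectors with zeros does not change (2). With the same conventions on $r$ and $\lambda$, it therefore also gives Theorem 1 of [4], where $|\Omega_i|\ge d$.

### C. Case III

We come to the main theorem. The sampling patterns are arbitrary, and $Q$ is the matrix of left singular vectors of $V_{ii}$, which has orthonormal columns. The analysis in [2] starts from a solution of $\min\|b\|_1$ subject to $y=Bb$. It thus presupposes $y\in\operatorname{range}(B)$, and we make this explicit.

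**Theorem III.3.** *Let $y\in\operatorname{range}(B)$. Suppose that for some $0\le\alpha\le1$ and every foreign $j$,*
$$\|Q^\top V_{ij}\|_2<\alpha\, r(B), \tag{5}$$
$$\|(I-QQ^\top)V_{ij}\|_2\le(1-\alpha)\,r(B). \tag{6}$$
*Then SSC-LP succeeds at $i$.*

(In [2] the matrix on the right of (5) carries a transpose. We read this as a misprint, since that statement defines only the body $\mathcal P(B)$.)

*Proof.* Write $r=r(B)$. Since $\|a_j\|_2=1$, adding (5) and (6) gives, for every foreign $j$,
$$\|z_j\|_2\le\|V_{ij}\|_2\le\|QQ^\top V_{ij}\|_2+\|(I-QQ^\top)V_{ij}\|_2<r. \tag{7}$$

Program (2) is feasible because $y\in\operatorname{range}(B)$. Let $(b,e)$ be feasible with $e\ne0$. The vector $Ze=y-Bb$ lies in $\operatorname{range}(B)$, so by (1) and (7) it equals $Bg$ with
$$r\|g\|_1\le\|Ze\|_2\le\sum_j|e_j|\,\|z_j\|_2<r\|e\|_1. \tag{8}$$
Then $y=B(b+g)$ and $\|b+g\|_1<\|b\|_1+\|e\|_1$. Hence $(b,e)$ is not a minimizer. ∎

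**Implications of the proof of Theorem III.3:**

1. Conditions (5) and (6) enter only through $\|z_j\|_2<r$. It is even enough that $\|\Pi z_j\|_2<r$, where $\Pi$ is the orthogonal projection onto $\operatorname{range}(B)$, because $Ze=\Pi Ze$ in (8). For complete data this is the condition of [11] mentioned in the Introduction. Neither $|\Omega_i|>d$ nor a rank assumption on $V_{ii}$ is needed.

2. The conclusion is stable under inexact optimization. Let $\theta<1$ be the largest value of $\|z_j\|_2/r$ over foreign $j$. By (8), the optimal value of (2) is at most $\|b\|_1+\theta\|e\|_1$ for any feasible pair. So a feasible pair whose cost is within $\varepsilon$ of the optimum has $\|e\|_1\le\varepsilon/(1-\theta)$.

3. It matters that the theorem is proved point by point and for the in-radius within the range. With the ambient in-radius, (5) and (6) can hold at two points $i,j$ from subspaces $\ell\neq k$ only if $\Omega_i\cap\Omega_j=\emptyset$. To see this, let $s\in\Omega_i\cap\Omega_j$, and let $\rho_\ell,\rho_k$ be the norms of row $s$ of $U^{(\ell)},U^{(k)}$. Every entry in row $s$ of $B$ has modulus at most $\rho_\ell$, so the ambient in-radius is at most $\rho_\ell$. Now (7) gives $\rho_k\le\|V_{ij}\|_2<\rho_\ell$, and interchanging $i$ and $j$ gives the opposite inequality. Example 4 shows that the in-radius within the range has no such obstruction.

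## IV. Numerical Examples

The first three examples show that the requirements made explicit above are needed. The fourth meets all hypotheses of Theorem III.3 with overlapping patterns. We write $\delta_s$ for the standard basis vectors.

*Example 1 (the rank of $V$).* Let $n=4$, $U^{(1)}=[\delta_1,\delta_3]$ and $U^{(2)}=[\delta_1,\delta_4]$, with all points observed on $\{1,2\}$. In each subspace take the coefficient vectors $(1,\pm1)/\sqrt2$, each twice. At every point $r(A)=1/\sqrt2$, the vector $\lambda=a_i$ is a maximizer, and the left side of (3) is $1/2$. Yet all eight observed vectors are equal, so a single foreign point gives a minimizer of (2).

*Example 2 (the range of $\lambda$).* Let $n=3$, $U^{(1)}=[\delta_1,\delta_2]$ and $U^{(2)}=[\delta_1,\delta_3]$, with nothing missing. Take the coefficient vector $(1,0)$ twice in each subspace. The maximizer $\lambda=(1,1)$ lies outside $\operatorname{range}(A)$, and (3) reads $1/\sqrt2<1$. Again all the points are equal, and SSC-LP does not succeed.

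*Example 3 (the range of $y$).* Let $U^{(1)}=(1,1,0)^\top/\sqrt2$ and $U^{(2)}=(0,5,12)^\top/13$, with all $a_j=1$. Observe point $i$ of the first subspace on $\{1,2\}$, a second point of that subspace on $\{1,3\}$, and one foreign point fully. Then $r(B)=1/\sqrt2$, and the left sides of (5) and (6) both equal $5/(13\sqrt2)$. Both conditions hold with $\alpha=1/2$. But $y\notin\operatorname{range}(B)$, so every feasible pair has $e\ne0$.

*Example 4 (overlapping patterns).* Take two points from $U^{(1)}=(12,5,0)^\top/13$ observed on $\{1,2\}$, and two from $U^{(2)}=(0,5,12)^\top/13$ observed on $\{2,3\}$. At every point $y\in\operatorname{range}(B)$, $r(B)=1$, and $\|V_{ij}\|_2=5/13$ for foreign $j$. So (5) and (6) hold everywhere with $\alpha=1/2$.

## V. Conclusions

The general guarantee for SSC-LP follows from the length bound (7) and the exchange (8), with no appeal to duality. The same two inequalities give a weaker sufficient condition and control approximate minimizers. The two guarantees stated in terms of a dual maximizer need only one elementary lemma, which we now prove.

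## VI. Appendix

The following classical fact is one half of strong duality for $\ell_1$ minimization. We include the standard nearest-point proof. It is used only in Cases I and II.

**Lemma VI.1.** *If $t=\sup\{\langle a,\nu\rangle:\|A^\top\nu\|_\infty\le1\}$ is finite, then $a=Ab'$ for some $b'$ with $\|b'\|_1\le t$.*

*Proof.* Taking $\nu=0$ shows that $t\ge0$. Let $p$ be the point of the compact convex set $t\mathcal P(A)$ nearest to $a$. Put $w=a-p$ and $h=\|A^\top w\|_\infty$.

For $v\in t\mathcal P(A)$, the function $\|w-s(v-p)\|_2^2$ on $0\le s\le1$ is least at $s=0$, so $\langle w,v\rangle\le\langle w,p\rangle$. Maximizing over $v$ gives $th\le\langle w,p\rangle$.

For every $h'>h$, the vector $w/h'$ is admissible in the supremum, so $\langle w,a\rangle\le th'$. Hence $\langle w,a\rangle\le th$. Together these give $\|w\|_2^2=\langle w,a\rangle-\langle w,p\rangle\le0$, so $a=p\in t\mathcal P(A)$. ∎
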